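# The price of robustifying a gradient one coordinate at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust gradient descent replaces the sample mean of the loss gradients by a separate robust estimate for each coordinate. We determine how accurate any such procedure can be. Given $n$ gradients in $\mathbb R^d$ with covariance at most the identity, the best squared error that a coordinate-wise rule can guarantee with probability $1-\delta$ has order $d\log(1/\delta)/n$. If the axes are first rotated at random and $\delta\ge e^{-d}$, the optimal order drops to $(d+\sqrt d\log(1/\delta)/\log d)/n$, and no data-independent choice of axes does better. The lower bounds cover arbitrary rules, and the M-estimator of Holland and Ikeda attains both when suitably scaled. We also find the sharp rates for coordinates processed in blocks of any size, and transfer the coordinate-wise rates to the excess risk.

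## 1 Introduction

To minimize a risk $R(w)=\mathbb E\,l(w;z)$ by gradient descent, a learner must estimate $R'(w)$ from $n$ loss gradients. If these have only a finite variance, their sample mean is unreliable at high confidence. Holland and Ikeda [1] proposed applying a one-dimensional M-estimator to each of the $d$ partial derivatives. When the variances are known and at most $V$, their Lemma 8 bounds the squared error of this estimate by $O(dV\log(d/\delta)/n)$. Their Theorem 5 bounds the statistical part of the excess risk by $O(dV(\log(d/\delta)+d\log n)/n)$. They close by suggesting that sharing information between coordinates may be more efficient.

Estimators that use the whole vector are now known to reach $O(V(d+\log(1/\delta))/n)$ when the covariance is at most $VI$ [3]. The gap could be due to the analysis in [1], to its particular M-estimator, or to the separate treatment of coordinates. We identify the cause, and determine how much sharing is needed to remove it.

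**Review of related work.** The one-dimensional estimator originates with Catoni [2]. Coordinate-wise methods are usually analyzed by a union bound, which gives squared error $\operatorname{tr}(\Sigma)\log(d/\delta)/n$ for covariance $\Sigma$ [1, 4, 5]. Geometric medians remove the $\log d$ [6, 7]. Clipping the Euclidean norm [8, 9] gives $V(d+\sqrt d\log(1/\delta))/n$, up to an iterated logarithm in the streaming setting of [9]. Both devices couple all the coordinates.

On the negative side, the coordinate-wise median is suboptimal under contamination [10]. That result concerns one estimator and corrupted data. High-probability lower bounds for unrestricted estimators appear in [11, 12], and our use of Poisson laws follows [11]. We know of no earlier bound that separates all coordinate-wise rules from unrestricted ones on uncorrupted samples.

Several of our tools come from elsewhere. Random rotations precede coordinate-wise operations in quantization [13] and private estimation [14]. Fitting a vector to estimates along a net of directions is used in [15]. Lemma 1 follows the pattern of Milman's proof of Dvoretzky's theorem (see [16]). Our deviation argument uses second-order exponential weights [17] and Freedman's supermartingale [18]. For empirical risk minimization, Zhang, Yang and Jin [19] confine covering numbers to a sample size condition, as we do in Theorem 7.

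**Our contributions.** Write $L=\log(1/\delta)$. We find the optimal squared error, up to universal constants, for the first four classes below. The rows with random axes assume $L\le d$.

| Class of rules | Optimal squared error, in units of $V/n$ |
|---|---|
| Coordinate-wise, fixed axes | $dL$ |
| Coordinate-wise, random axes | $d+\sqrt d\,L/\log(2d)$ |
| $m$ equal blocks, fixed axes | $d+mL$ |
| $m$ equal blocks, random axes | $d+\sqrt m\,L/\log(2m)$ |
| Unrestricted (known) | $d+L$ |

For the procedure of [1], this has three consequences.

- In fixed axes, no replacement of the location and scale routines improves its Lemma 8 by more than changing $\log(d/\delta)$ to $\log(1/\delta)$.
- One random rotation, together with stronger truncation, reduces the confidence term by a factor of order $\sqrt d\log d$. This factor is optimal, including the logarithm.
- For large enough $n$, the same rates govern the excess risk, even when one sample is re-used at every step.

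**Content overview.** Section 2 explains the role of the axes and specifies the procedure. Section 3 states the results, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Robust gradient descent in rotated axes

### 2.1 Why do the axes matter?

We begin with a heuristic calculation for $V=1$. Truncation at level $s$ can bias a coordinate by about $1/s$. If the coordinates are independent and similarly skewed, the total bias is about $\sqrt d/s$. Meanwhile, $k$ observations that are large in every coordinate move the estimate by about $ks\sqrt d/n$. The product of these two errors is $dk/n$, whatever the value of $s$.

Now view the bias as a function of the direction along which the data are projected. This function is odd and $(1/s)$-Lipschitz on the unit sphere, so in a typical direction it is only about $1/(s\sqrt d)$. In random axes the total bias is therefore about $1/s$, and the product falls to $\sqrt d\,k/n$.

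This calculation concerns truncation alone. A general rule could inspect the shape of each marginal sample and try to recognize which extreme values are spurious. The lower bounds must exclude that possibility.

### 2.2 Outline of the procedure

Let $\psi$ be odd and continuously differentiable, with
$$|\psi|\le2,\qquad 0<\psi'\le1,\qquad 1-\psi'(u)\le|u|. \tag{1}$$
The Gudermannian function used in [1] qualifies, as does $\tanh$. Given $x_1,\dots,x_n\in\mathbb R^d$, a scale $s>0$ and a unit vector $v$, let $\theta(v)$ be the unique solution of
$$\sum_{i=1}^n\psi\Big(\frac{\langle v,x_i\rangle-\theta}{s}\Big)=0. \tag{2}$$

Write $d=mb$ and split the coordinates into $m$ blocks of size $b$. For each block $B$, fix a symmetric $1/2$-net $\mathcal N_B$ of its unit sphere, with at most $5^b$ points. On block $B$, the routine LOCATE returns a minimizer of
$$y\mapsto\max_{v\in\mathcal N_B}|\langle v,y\rangle-\theta(v)|. \tag{3}$$
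For $b=1$ this is exactly the location step of [1]. For larger $b$ its cost is exponential in $b$, and we use it only to establish the statistical rate.

> **Algorithm 1** (Robust gradient descent in rotated axes)
>
> **Inputs:** $w_0$, $T$, step size $\alpha$, scale $s$, orthogonal matrix $U$.
>
> For $t=0,\dots,T-1$:
> 1. Set $x_i\leftarrow U\,l'(w_t;z_i)$ for $i=1,\dots,n$.
> 2. Set $\hat g(w_t)\leftarrow U^{\top}\,\mathrm{LOCATE}(x_1,\dots,x_n;s)$.
> 3. Set $w_{t+1}\leftarrow w_t-\alpha\,\hat g(w_t)$.
>
> **Return** $w_T$.

We consider two settings. In *fixed axes*, $U=I$ and $h=\sqrt m$. In *random axes*, $U$ is drawn once, uniformly from $SO(d)$, and $h=1$. In both we set
$$N=d+\frac{h\sqrt m\,L}{\log(2\sqrt m/h)},\qquad s=h\sqrt{\frac{nV}{N}}. \tag{4}$$
For $b=1$ and fixed axes, this is the scale of [1] up to constants, with $\sqrt V$ in place of the estimated dispersion.

## 3 Theoretical analysis

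**Notation.** Throughout, $0<\delta\le1/3$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or operator norm. Let $\mathcal P_V$ be the set of laws on $\mathbb R^d$ with covariance at most $VI$, and write $g$ for the mean.

A *block rule* computes each block of its output as an arbitrary measurable function of the same block of the $n$ observations and of a random seed. The seed is independent of the data and shared by all blocks. The functions may depend on $n,d,V,\delta$ and on the block.

A *rotated block rule* draws an orthogonal matrix $U$ from the seed, with any distribution. It applies a block rule to $Ux_1,\dots,Ux_n$ and multiplies the result by $U^\top$.

A rule is *$(\varepsilon,\delta)$-accurate* if $\mathbb P\{\|\hat g-g\|>\varepsilon\}\le\delta$ for i.i.d. data from every law in $\mathcal P_V$. The probability is over both the sample and the seed.

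### 3.1 Sketch of the general argument

A rule that fails with probability at most $e^{-L}$ must still usually succeed when the sampling law is changed by relative entropy $L/20$. Both lower bounds spend this allowance on making rare observations frequent.

In fixed axes, we change two laws with different means so that all their one-dimensional marginals agree exactly. The common marginal has the formal mean $1-1+1-1+\cdots$, up to scale. The two laws correspond to the two ways of pairing the terms of this series.

Random axes destroy that construction. We use instead $d$ Gaussian atoms, of which a fraction $m^{-1/2}$ are spurious and lean towards a hidden direction. An accurate estimate of the mean would reveal this direction, but a single block carries too little information about it.

The upper bounds rest on the following fact.

**Lemma 1** (Bias and variance after truncation). *Let $x$ have mean zero and covariance at most $I$, and put $f_v(x)=s\psi(\langle v,Ux\rangle/s)$. Consider the property that, for all unit $a\in\mathbb R^m$ and all choices of $v_B\in\mathcal N_B$,*
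$$\Big|\sum_Ba_B\,\mathbb Ef_{v_B}(x)\Big|\le\frac{34h}{s},\qquad\Big\|\sum_Ba_Bf_{v_B}(x)\Big\|_{L_2}\le34h, \tag{5}$$
*where expectations are over $x$. With $h=\sqrt m$, it holds for every orthogonal $U$. With $h=1$, it holds with probability at least $1-e^{-d}/3$ when $U$ is uniform on $SO(d)$.*

The first inequality produces the gain of $\sqrt m$ from rotation. The second produces the further gain of $\log m$.

### 3.2 Conditions and results

**Limits on gradient estimates.** The next two results hold for every $n$.

**Theorem 2** (Fixed axes). *Every $(\varepsilon,\delta)$-accurate block rule satisfies*
$$\varepsilon^2\ge c\,\frac Vn\,(d+mL).$$

**Theorem 3** (Data-independent axes). *If $L\le d$, every $(\varepsilon,\delta)$-accurate rotated block rule satisfies*
$$\varepsilon^2\ge c\,\frac Vn\Big(d+\frac{\sqrt m\,L}{\log(2m)}\Big).$$

The estimator of Section 2.2 attains both bounds.

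**Theorem 4** (Matching accuracy). *Use fixed axes, or use random axes and assume $L\le d$. Define $N$ and $s$ by (4), and suppose $n\ge CN$. Then $U^\top\mathrm{LOCATE}(Ux_1,\dots,Ux_n;s)$ is $(\varepsilon,\delta)$-accurate with $\varepsilon^2=CVN/n$.*

**Remark 5** (Interpretation). Unrestricted estimators keep squared error $O(dV/n)$ for all $L\le d$. Blocks of size $b$ keep it exactly when $L=O(b)$ in fixed axes, and when $L=O(\sqrt{bd}\log(2d/b))$ in random axes. Matching the unrestricted rate at $\delta=e^{-d}$ thus requires each block to contain a constant fraction of all coordinates.

Assumption A4 of [1] bounds only the diagonal of the covariance, so our lower bounds apply under it as well. The proof of Theorem 4 for $b=1$ and fixed axes also uses only the diagonal. Any gain from rotation needs more than A4: if all coordinates are equal, the problem is one-dimensional with variance $dV$.

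**Under strongly convex risk.** We use three conditions.

- **C1.** Each $l(\cdot;z)$ is convex on $\mathbb R^d$ and has a $\lambda$-Lipschitz gradient.
- **C2.** $R$ is $\kappa$-strongly convex with minimizer $w^*$, and $R'=\mathbb E\,l'(\cdot;z)$.
- **C3.** The law of $l'(w^*;z)$ belongs to $\mathcal P_V$.

Call an iteration a *block descent method* if it starts from a data-independent point and computes each block of the next iterate from the seed and from that block of the earlier iterates and loss gradients. This covers Algorithm 1 of [1] with any location and scale routines. It also allows preset step sizes, momentum and mini-batches.

**Corollary 6** (Limits on excess risk). *For every block descent method and every $T$, there is a problem satisfying C1–C3 with $\lambda=\kappa=1$ on which*
$$\mathbb P\{R(w_T)-R(w^*)>cV(d+mL)/n\}>\delta.$$
*If the method runs in data-independent rotated axes and $L\le d$, the same holds with $m$ replaced by $\sqrt m/\log(2m)$.*

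**Theorem 7** (Matching excess risk). *Assume C1–C3. Run Algorithm 1 with $b=1$ and $0<\alpha\le1/\lambda$, in either setting of Theorem 4. Let $D_0=\|w_0-w^*\|$, and suppose that $n\ge3$ and*
$$\frac n{\log n}\ge C\Big(\frac\lambda\kappa\Big)^4\Big(1+\frac{\lambda^2D_0^2}V\Big)N. \tag{6}$$
*Then, with probability at least $1-2\delta$, for all $T$,*
$$R(w_T)-R(w^*)\le\lambda\Big(1-\frac{\alpha\kappa}8\Big)^{2T}D_0^2+C\,\frac{\lambda VN}{\kappa^2n}.$$

Under (6), the factor $d(\log(d/\delta)+d\log n)$ of [1] thus becomes $dL$ in fixed axes and $d+\sqrt d\,L/\log(2d)$ in random axes. Corollary 6 shows that neither can be reduced. We have not optimized the dependence on $\lambda/\kappa$.

**Without prior information.** Our upper bounds use $V$, as Lemma 8 of [1] uses the variances. The default scale estimate of [1] cannot be substituted for it. That estimate is $s=\hat\sigma\sqrt{n/\log(2/\delta)}$, where $\hat\sigma$ solves
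$$\frac1n\sum_i\chi_0\Big(\frac{x_i-\bar x}{\hat\sigma}\Big)=c_\chi,\qquad\chi_0(u)=\frac{u^2}{1+u^2},\qquad c_\chi\approx0.34.$$

**Proposition 8** (The default scale). *Let $d=1$ and $n\ge\log(2/\delta)$. Use the default scale and the Gudermannian $\psi$, returning the common value if all observations coincide. For some law with variance at most one, the squared error is at least $\frac1{128}\sqrt{\log(2/\delta)/n}$ with probability at least $1/2$.*

The analysis in [1] assumes that $\hat\sigma$ is accurate up to constants. Proposition 8 shows that finite variance alone does not justify this assumption.

## 4 Concluding remarks

In fixed axes, the product of dimension and confidence in the bounds of [1] is forced by the separate treatment of coordinates. A random rotation removes part of this cost without changing the one-dimensional estimator. Within the class of block rules, the rest disappears only when the number of blocks is bounded.

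Three questions remain. We have not determined the rate in random axes for $\delta<e^{-d}$. We do not know whether fast structured rotations attain the bound of Theorem 4. It would also be useful to have a scale estimate that attains that bound without knowledge of $V$.

## A Technical appendix

### A.1 Preliminaries

By rescaling, we take $V=1$ in the proofs of Theorems 2–4. Condition (1) implies
$$|\psi(u)|\le\min(2,|u|),\qquad|\psi(u)-u|\le u^2/2,\qquad1-\psi'(u)\le\min(1,|u|). \tag{7}$$
We also use the following standard facts.

**(F1) Change of measure.** Data processing gives $\mathrm{KL}(Q\|P)\ge Q(A)\log(1/P(A))-\log2$. Hence, if $L\ge14$, $P(A)\le\delta$ and $\mathrm{KL}(Q\|P)\le L/20$, then $Q(A)\le1/10$. For $p\ge p'>0$, we have $\mathrm{KL}(\mathrm{Poi}(p)\|\mathrm{Poi}(p'))\le p\log(p/p')$.

**(F2) Nets.** The unit sphere of $\mathbb R^k$ has a symmetric $1/2$-net with at most $5^k$ points. The supremum of a seminorm over the sphere is at most twice its maximum over the net. Any subset of a ball of radius $D$ contains a $\rho$-net of itself with at most $(1+2D/\rho)^k$ points.

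**(F3) Random matrices.** Let $G$ be 1-Lipschitz on $SO(d)$ in the Frobenius norm, and let $U$ be uniform. Then $\mathbb P\{G(U)\ge\mathbb EG(U)+u\}\le e^{-(d-2)u^2/24}$ [16, Theorem 5.17]. A $d\times d$ standard Gaussian matrix has norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$ [20].

**(F4) The dimension term.** Every $(\varepsilon,\delta)$-accurate estimator has $\varepsilon^2\ge cd/n$. To see this, take data from $N(g,I)$ with prior $g\sim N(0,I/n)$. The posterior is Gaussian with covariance $I/(2n)$. By Anderson's inequality, the average failure probability is at least $\mathbb P\{\chi_d^2>2n\varepsilon^2\}$. So $2n\varepsilon^2$ is at least the median of $\chi^2_d$.

### A.2 Proofs

**Proof of Lemma 1.** By (7), $|\mathbb Ef_v|\le1/(2s)$ and $\|f_v\|_{L_2}\le1$. Since $\sum_B|a_B|\le\sqrt m$, the first claim follows. So does the second when $d\le3$.

Let $d\ge4$. For $\|y\|\le1$, put $\varphi_y(x)=s\psi(\langle y,x\rangle/s)$ and $F(y)=\mathbb E\varphi_y(x)$. Both are odd in $y$, and $\|\varphi_y-\varphi_{y'}\|_{L_2}\le\|y-y'\|$. Since $\mathbb Ex=0$, for every unit vector $e$,
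$$|\langle F'(y),e\rangle|=\big|\mathbb E\big[(\psi'(\langle y,x\rangle/s)-1)\langle e,x\rangle\big]\big|\le\frac{\mathbb E|\langle y,x\rangle\langle e,x\rangle|}s\le\frac1s.$$

Fix $a$ and $(v_B)$, and define
$$G_1(U)=s\sum_Ba_BF(U^\top v_B),\qquad G_2(U)=\Big\|\sum_Ba_B\varphi_{U^\top v_B}\Big\|_{L_2}.$$
The $v_B$ are orthonormal, so $\sum_B|a_B|\,\|(U-U')^\top v_B\|\le\|U-U'\|_F$. Thus $G_1$ and $G_2$ are 1-Lipschitz.

Oddness gives $\mathbb EG_1=0$. For $B\ne B'$, the law of $(U^\top v_B,U^\top v_{B'})$ is unchanged when its first vector is negated. The cross terms in $\mathbb EG_2^2$ therefore vanish, and $\mathbb EG_2\le1$.

Apply (F3) with $u=16$ to both functions, for all choices of $(v_B)$ and all $a$ in a symmetric $1/2$-net. The total failure probability is at most
$$2\cdot25^d\,e^{-16d/3}\le e^{-d}/3.$$
Outside this event, (F2) gives $|G_1|\le32$ and $G_2\le34$ for all unit $a$. ∎

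**Proof of Theorem 2.** By (F4), we may assume $L\ge14$ and need only show $\varepsilon^2\ge cmL/n$. We use data supported on one coordinate of each block. It then suffices to treat a coordinate-wise rule on $\mathbb R^m$.

*Two laws.* Put $p=L/(60n)$, $\sigma^2=1/(3p)$, and $t_k=(-2)^k\sigma$ for $k\ge0$. A *vector of type $k$* has independent entries, equal to $t_k$ with probability $2/3$ and to $t_{k+1}$ with probability $1/3$. It has mean zero and covariance $2\cdot4^k\sigma^2I$.

For $r\in\{0,1\}$, generate one observation from $P_r$ as follows, with all draws independent.

- For each $k\equiv r\pmod2$, draw a $\mathrm{Poi}(p8^{-k})$ number of vectors of type $k$. Add all these vectors.
- If $r=1$, also add $\sigma$ times a vector with independent $\mathrm{Poi}(2p/3)$ entries.

The sum is almost surely finite and converges in $L_2$. The covariance is $\frac83p\sigma^2I$ under $P_0$ and $2p\sigma^2I$ under $P_1$, so both laws belong to $\mathcal P_1$. The means are $g_0=0$ and $g_1=\gamma(1,\dots,1)$, where $\gamma=2p\sigma/3$ and $\gamma^2=4p/27$.

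*Change of measure.* Define $Q_r$ in the same way, with $p2^{-k}$ in place of $p8^{-k}$. Data processing, applied to the Poisson counts, gives
$$\mathrm{KL}(Q_r^n\|P_r^n)\le np\sum_{k\ge0}2^{-k}k\log4\le3np=L/20.$$
Adjoining the seed does not change this bound. By (F1),
$$Q_r^n\{\|\hat g-g_r\|>\varepsilon\}\le1/10. \tag{8}$$

*Equal marginals.* Fix a coordinate. By Poisson thinning, type $k$ contributes independent Poisson numbers of copies of $t_k$ and $t_{k+1}$ under $Q_r$. Their means are $\frac23p2^{-k}$ and $\frac23p2^{-(k+1)}$.

The even types thus supply every level $k\ge0$. The odd types supply every level $k\ge1$, and the additional vector in $Q_1$ supplies level $0$. Under either law, the coordinate is distributed as
$$\sum_{k\ge0}t_kK_k,\qquad K_k\sim\mathrm{Poi}\big(\tfrac23p2^{-k}\big)\ \text{independent}.$$

Let $\phi$ be the fraction of indices $j$ with $\hat g_j>\gamma/2$. Each $\hat g_j$ has the same law under $Q_0^n$ and $Q_1^n$, so $\phi$ has the same expectation under both.

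Suppose $\varepsilon^2\le m\gamma^2/16$. Then $\|\hat g-g_0\|\le\varepsilon$ forces $\phi\le1/4$, while $\|\hat g-g_1\|\le\varepsilon$ forces $\phi\ge3/4$. By (8), the common expectation is at most $0.35$ and at least $0.675$, a contradiction. Hence $\varepsilon^2>m\gamma^2/16=mL/(6480n)$. ∎

**Proof of Theorem 3.** Let $m_0$ be a large universal constant. If $m<m_0$ or $L<14$, then $\sqrt m\,L/\log(2m)\le Cd$ and (F4) suffices. Otherwise, set
$$\eta=\frac1{\sqrt m},\qquad\tau=\frac1{4\sqrt b},\qquad p=\frac L{20\,n\eta d\log m},\qquad\sigma^2=\frac1{20pd}.$$
Note that $\eta^2d=b$ and $\eta d\tau=\sqrt d/4$.

*A random law.* Draw $u,\gamma_1,\dots,\gamma_d\sim N(0,I_d)$ and $\beta_1,\dots,\beta_d\sim\mathrm{Bernoulli}(\eta)$, independently of each other and of the seed. Call this collection $\Lambda$. Put $a_k=\gamma_k+\beta_k\tau u$ and $J=\sum_k\beta_k$.

Given $\Lambda$, one observation is
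$$x=\sigma\sum_{k=1}^dM_ka_k,$$
with independent Poisson counts $M_k$. Under $P_\Lambda$, the mean of $M_k$ is $p$ if $\beta_k=0$, and $\eta p$ if $\beta_k=1$. Under $Q_\Lambda$, every $M_k$ has mean $p$. The mean of $P_\Lambda$ is
$$g=\sigma p\Big[\sum_ka_k-(1-\eta)\Big(J\tau u+\sum_k\beta_k\gamma_k\Big)\Big]. \tag{9}$$

Let $\Gamma$ have columns $\gamma_k$. Call $\Lambda$ *good* if $\|\Gamma\|\le3\sqrt d$, $\|u\|^2\le2d$ and $J\le2\eta d$. By (F3) and Chebyshev's inequality, this has probability at least $0.95$ when $m_0$ is large. For good $\Lambda$, the covariance of $P_\Lambda$ has norm at most
$$\sigma^2p\big(2\|\Gamma\|^2+2\eta J\tau^2\|u\|^2\big)\le\sigma^2p\,(18d+d/2)\le1.$$
Moreover, $\mathrm{KL}(Q_\Lambda^n\|P_\Lambda^n)\le nJp\log(1/\eta)\le L/20$.

Let $\mathbb Q$ be the joint law of $\Lambda$, the seed, and a sample from $Q_\Lambda^n$. Applying (F1) for each good $\Lambda$ gives
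$$\mathbb Q\{\|\hat g-g\|>\varepsilon\}\le0.15. \tag{10}$$

*Accuracy reveals $u$.* Define
$$\hat u=\frac{\sum_ka_k-\hat g/(\sigma p)}{(1-\eta)\,\eta d\tau}.$$
By (9),
$$\hat u-u=\frac{g-\hat g}{\sigma p(1-\eta)\,\eta d\tau}+\zeta,\qquad\zeta=\Big(\frac J{\eta d}-1\Big)u+\frac{\sum_k\beta_k\gamma_k}{\eta d\tau}.$$
The two terms of $\zeta$ are orthogonal in $L_2$, so $\mathbb E\|\zeta\|^2\le1/\eta+16\eta d\le17\eta d$. For large $m_0$, Markov's inequality gives $\|\zeta\|^2\le d/160$ with probability at least $0.95$. Combining this with (10) and $\eta\le1/2$,
$$\mathbb Q\Big\{\|\hat u-u\|\le\sqrt{1280\,\varepsilon^2/p}+\sqrt{d/160}\Big\}\ge0.8. \tag{11}$$

*One block does not reveal $u$.* Condition on the seed, and express all vectors in the axes that it selects. The law of $\Lambda$ is unchanged, by rotation invariance.

Let $A_B$ be the collection of restrictions of $a_1,\dots,a_d$ to block $B$. Given $u_B$, these restrictions are i.i.d. with law
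$$(1-\eta)N(0,I_b)+\eta N(\tau u_B,I_b).$$
The $\chi^2$-divergence of this law from $N(0,I_b)$ is $\eta^2(e^{\tau^2\|u_B\|^2}-1)$. Mutual information is at most the average relative entropy to any fixed law, and relative entropy is at most $\chi^2$-divergence. Therefore
$$I(u_B;A_B)\le d\eta^2\Big[\Big(1-\frac1{8b}\Big)^{-b/2}-1\Big]\le b\big(\sqrt{8/7}-1\big)\le0.07\,b.$$
The coordinates of $u_B$ are independent, so $\sum_{j\in B}I(u_j;A_B)\le I(u_B;A_B)$. The summands are equal by symmetry, so each is at most $0.07$.

For $j\in B$, the variable $\hat u_j$ is a function of $A_B$ and the Poisson counts. Under $\mathbb Q$ the counts are independent of $\Lambda$. Hence $I(u_j;\hat u_j)\le0.07$. Comparing the joint law of $(u_j,\hat u_j)$ with the product of its marginals by Pinsker's inequality,
$$\mathbb Q\{|\hat u_j-u_j|\le1/2\}\le(2\pi)^{-1/2}+\sqrt{0.035}<0.6.$$

So the expected fraction of coordinates with error above $1/2$ is at least $0.4$. When $\|\hat u-u\|^2\le d/40$, this fraction is at most $0.1$. Averaging over the seed, we obtain
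$$\mathbb Q\{\|\hat u-u\|^2>d/40\}\ge0.3. \tag{12}$$

The events in (11) and (12) must intersect. Thus $1280\,\varepsilon^2/p\ge d/160$, and
$$\varepsilon^2\ge c\,pd=\frac{c\sqrt m\,L}{20\,n\log m}.$$
Together with (F4), this proves the theorem. ∎

**Proof of Theorem 4.** Equation (2) and the set of minimizers of (3) are translation equivariant, so we may take $g=0$. Condition on a matrix $U$ satisfying (5). By Lemma 1, this excludes probability at most $\delta/3$. Put
$$T(v)=\frac1n\sum_if_v(x_i),\qquad t=\sqrt{nN}.$$
Then $s=ht/N$. Also $1\le h\le\sqrt m$ and $N\ge d+L$.

*Reduction to $T$.* Let $r(v)=n^{-1}\sum_i\min(1,|\langle v,Ux_i\rangle|/s)$. Since $n\ge CN$, its expectation is at most $1/s\le1/32$. There are at most $5^d$ net directions. By Hoeffding's inequality, all of them satisfy $r(v)\le1/16$, except with probability $5^de^{-n/512}\le\delta/3$.

On this event, multiply the left side of (2) by $s/n$. At $\theta=0$ the result equals $T(v)$, and $|T(v)|\le2s\,r(v)\le s/8$. For $|\theta|\le s/4$, (7) shows that its derivative is at most $-1+r(v)+|\theta|/s\le-1/2$. Hence $|\theta(v)|\le2|T(v)|$.

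Comparing any minimizer $y$ of (3) with the vector $0$, and using (F2), gives
$$\|y\|\le4\max_{v\in\mathcal N_B}|\theta(v)|\le8\max_{v\in\mathcal N_B}|T(v)|.$$

Let $Y_i(v)=f_v(x_i)-\mathbb Ef_v$, so that $|Y_i(v)|\le4s$ and $\mathbb EY_i(v)^2\le1$. Define $Z\in\mathbb R^m$ by $Z_B=\max_{v\in\mathcal N_B}|\sum_iY_i(v)|$. The first inequality in (5) yields
$$\|\hat g\|\le8\big(\|Z\|/n+34h/s\big).$$
Since $h/s=t/n=\sqrt{N/n}$, it remains to prove that $\|Z\|\le Ct$ with probability at least $1-\delta/3$.

*Removing the maxima.* Set $\nu=d/(4t\sqrt m)$, so that $4s\nu\le h/\sqrt m\le1$. Let $\pi_{i,B}$ be the probability vector on $\mathcal N_B$ proportional to $\exp(\nu\sum_{k<i}Y_k(v))$. Define $\xi_i\in\mathbb R^m$ by
$$\xi_{i,B}=\sum_{v\in\mathcal N_B}\pi_{i,B}(v)\big(Y_i(v)+\nu Y_i(v)^2\big),$$
and put $S_i=\sum_{k\le i}\xi_k$.

For $|y|\le1$ we have $e^y\le1+y+y^2$. Thus step $i$ increases $\log\sum_v\exp(\nu\sum_kY_k(v))$ by at most $\nu\xi_{i,B}$. The nets are symmetric and $Y_i$ is odd, so telescoping gives $0\le Z_B\le b\log5/\nu+S_{n,B}$. Consequently,
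$$\|Z\|\le4t\log5+\|S_n\|. \tag{13}$$

Write $\mathbb E_i$ for expectation given $x_1,\dots,x_{i-1}$. The bounds on $Y_i$ give
$$\|\xi_i\|\le8s\sqrt m,\qquad\mathbb E_i\|\xi_i\|^2\le4m,\qquad\|\mathbb E_i\xi_i\|\le\nu\sqrt m\le\frac t{4n}. \tag{14}$$
For $\|a\|\le1$, we also have
$$\big(\mathbb E_i\langle a,\xi_i\rangle^2\big)^{1/2}\le35h. \tag{15}$$
Indeed, the part of $\langle a,\xi_i\rangle$ that is linear in $Y_i$ is a convex combination of sums $\sum_Ba_BY_i(v_B)$. Each has $L_2$ norm at most $34h$ by (5). The quadratic part has $L_2$ norm at most $4s\nu\sum_B|a_B|\le h$.

*Bounding the sum.* Put $\Phi_i=(t^2+\|S_i\|^2)^{1/2}$. Concavity of the square root gives
$$\Phi_i-\Phi_{i-1}\le W_i:=\Big\langle\frac{S_{i-1}}{\Phi_{i-1}},\xi_i\Big\rangle+\frac{\|\xi_i\|^2}{2t}.$$
Since $N\ge m$, we have $s\sqrt m/t\le h/\sqrt m\le1$. From (14) and (15),
$$|W_i|\le M:=40s\sqrt m,\qquad\mathbb E_iW_i\le\frac{3t}n,\qquad\mathbb E_iW_i^2\le(43h)^2.$$

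Let $H=2\sqrt m/h\ge2$ and $\gamma=(\log H)/M$. The function $(e^y-1-y)/y^2$ is increasing, so $e^{\gamma W_i}\le1+\gamma W_i+HW_i^2/M^2$. Take conditional expectations successively and apply Markov's inequality. With probability at least $1-\delta/3$,
$$\sum_iW_i\le3t+\frac{n(43h)^2H}{M\log H}+\frac{M\log(3/\delta)}{\log H}.$$
The second term is at most $Cnh/s=Ct$. The third equals
$$\frac{40t}N\cdot\frac{h\sqrt m\log(3/\delta)}{\log H},$$
which is at most $80t$ by (4). Hence $\|S_n\|\le\Phi_n\le Ct$, and (13) completes the proof. ∎

**Proof of Corollary 6.** Take $l(w;z)=\|w-z\|^2/2$, with the law of $z$ in $\mathcal P_V$. In any orthonormal basis, a block of $l'(w;z_i)=w-z_i$ depends only on the same block of $w$ and $z_i$. By induction, $w_T$ is a block rule, or a rotated block rule, for estimating $\mathbb Ez$. Its excess risk is $\|w_T-\mathbb Ez\|^2/2$. Now apply Theorems 2 and 3. ∎

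**Proof of Theorem 7.** Let $\varepsilon^2=C_1VN/n$ be the bound from Theorem 4, with $C_1\ge1$. Except with probability $\delta$, we have $\|\hat g(w^*)\|\le\varepsilon$. The other probability bounds below hold for each fixed $U$, and we work in its axes. Put
$$q=w-w^*,\qquad x_i=l'(w^*;z_i),\qquad y_i=l'(w;z_i)-x_i,\qquad\bar y=\frac1n\sum_iy_i.$$
Let $D=D_0+10\varepsilon/\kappa$ and $\gamma=\kappa^2/(512\lambda^2)$. Since $s\ge\sqrt{nV/N}$, condition (6) ensures that
$$\lambda D\le\lambda D_0+\sqrt V,\qquad\sqrt V/s\le\gamma/2,\qquad(\varepsilon+2\lambda D)/s\le\gamma.$$

*Two further events.* By Hoeffding's inequality, except with probability $de^{-n\gamma^2/2}\le\delta/2$,
$$\frac1n\sum_i\min(1,|x_{ij}|/s)\le\gamma\quad\text{for all }j. \tag{16}$$
We claim that, except with probability $\delta/2$,
$$\langle\bar y,q\rangle\ge\frac\kappa2\|q\|^2\quad\text{whenever }\varepsilon/\kappa\le\|q\|\le D. \tag{17}$$

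For fixed $q$, the variables $\langle y_i,q\rangle$ lie in $[0,\lambda\|q\|^2]$ and have mean at least $\kappa\|q\|^2$. So $\langle\bar y,q\rangle-\frac34\kappa\|q\|^2$ is negative with probability at most $e^{-n\kappa^2/(8\lambda^2)}$. This function of $q$ is $4\lambda D$-Lipschitz on the ball of radius $D$.

Take a net of the shell in (17) with radius $\varepsilon^2/(16\kappa\lambda D)$. By (F2) and (6), it has at most $n^{3d}$ points. Passing from the net to the shell loses at most $\varepsilon^2/(4\kappa)\le\kappa\|q\|^2/4$. A union bound and (6) now prove the claim.

*Comparison with the sample mean.* Let $\|q\|\le D$ and $\Delta=\hat g(w)-\hat g(w^*)$. Subtract equation (2) at $w^*$ from the same equation at $w$. The mean value theorem gives
$$\sum_ic_{ij}(y_{ij}-\Delta_j)=0,$$
where $c_{ij}\in(0,1]$ is a value of $\psi'$ at an intermediate point. Thus $\Delta_j$ is a weighted mean of the $y_{ij}$, and $|\Delta_j|\le\lambda D$.

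The intermediate point has absolute value at most $(|x_{ij}|+\varepsilon+2\lambda D)/s$. By (7) and (16), $\sum_i(1-c_{ij})\le2\gamma n\le n/2$. The Cauchy–Schwarz inequality then yields
$$(\Delta_j-\bar y_j)^2=\bigg(\frac{\sum_i(c_{ij}-1)(y_{ij}-\bar y_j)}{\sum_ic_{ij}}\bigg)^2\le\frac{8\gamma}n\sum_iy_{ij}^2.$$
Summing over $j$ and using $\|y_i\|\le\lambda\|q\|$, we obtain
$$\|\Delta-\bar y\|\le\kappa\|q\|/8. \tag{18}$$

*The recursion.* Condition C1 implies the co-coercivity inequality $\|\bar y\|^2\le\lambda\langle\bar y,q\rangle$. Since $\alpha\le1/\lambda$, it follows that $\|q-\alpha\bar y\|^2\le\|q\|^2-\alpha\langle\bar y,q\rangle$. Use (17) if $\|q\|\ge\varepsilon/\kappa$, and $\langle\bar y,q\rangle\ge0$ otherwise. In both cases,
$$\|q-\alpha\bar y\|\le(1-\alpha\kappa/4)\|q\|+\alpha\varepsilon/4.$$
Together with (18) and $\|\hat g(w^*)\|\le\varepsilon$, this gives
$$\|q-\alpha\hat g(w)\|\le(1-\alpha\kappa/8)\|q\|+\tfrac54\alpha\varepsilon.$$
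By induction, the iterates stay within distance $D$ of $w^*$, and
$$\|w_T-w^*\|\le(1-\alpha\kappa/8)^TD_0+10\varepsilon/\kappa.$$
The result follows from $R(w)-R(w^*)\le\lambda\|w-w^*\|^2/2$. ∎

**Proof of Proposition 8.** Put $\tau=\sqrt{n/\log(2/\delta)}\ge1$ and $p=1/(64\tau)$. Let $x=p^{-1/2}$ with probability $p$, and $x=0$ otherwise. The mean is $\sqrt p$ and the variance is less than one.

By Markov's inequality, the observed fraction $\hat p$ of nonzero values is at most $2p\le1/32$ with probability at least $1/2$. We work on this event. If $\hat p=0$, the estimate is zero and the squared error is $p$.

Otherwise, the scale equation gives
$$\chi_0(\bar x/\hat\sigma)\ge c_\chi-\hat p>1/5=\chi_0(1/2).$$
Hence $\hat\sigma\le2\bar x\le4\sqrt p$, and $s\le4\tau\sqrt p$. The Gudermannian function is bounded by $\pi/2$, so (2) and (7) give
$$\psi(\theta/s)\le\frac{\pi\hat p}{2(1-\hat p)}\le3.3p<4p-8p^2\le\psi(4p).$$
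It follows that $\theta\le4ps\le\sqrt p/4$. The squared error is therefore at least $9p/16\ge1/(128\tau)$. ∎
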